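\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round,authoryear]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Pol}{\mathrm{P}}
\newcommand{\M}{\mathcal{M}_g}

\title{On the Set of All Maximum Likelihood Estimates of the Edge-Triangle Model, with Application to Degeneracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An exponential random graph model fitted to one network on $g$ nodes can return only finitely many maximum likelihood estimates. Fienberg, Rinaldo and Zhou plotted all of them for the edge-triangle model on nine nodes. We ask what this set looks like for large $g$, and answer in two parts. First, we show that after rescaling it converges to the union of two segments. Its triangle coordinates range from $-4\log g+\log(1024/27)+o(1)$ to $(6\log g-3\log 6+o(1))/g$, and we identify networks attaining both ends. Second, we determine how negative the triangle parameter must be to force degeneracy. When its exponential is $o(g^{-4})$, the model concentrates on a single side of its convex support, whatever the edge parameter. At the scale $g^{-4}$ we find the exact limit of the largest probability that the estimate exists.
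\end{abstract}

\section{Introduction}

This paper is motivated by a picture. In their study of discrete exponential families, \citet{FRZ} examine the exponential random graph (ERG) model on nine nodes whose statistics are the numbers of edges and triangles. Their Figure 5 displays all 415 possible maximum likelihood estimates (MLEs) over the entropy surface, whose ridges follow the normal fan of the convex support. As they observe, these are the only members of the family that maximum likelihood can ever select. How far from the origin can such a point be when the number $g$ of nodes is large, and along which ridges?

Existence of the MLE is well understood \citep{FRZ,Geyer,BKL}, but its size is not. The general bounds of \citet{SV14} and \citet{SV19}, based on the distance to the boundary and on the facet coefficients, give only a power of $g$ for the triangle parameter. The instability of the model for positive triangle parameter is classical \citep{Strauss,Handcock,Schw}. For negative values, the closest work is that of \citet{YRF}, who build on \citet{CD} to show that the cones of the limiting normal fan correspond to Tur\'an graphs; see also \citet{MY} and, for clique penalties, \citet{TK}. The limits of \citet{YRF} are iterated: either $g$ or the parameter diverges first. To locate the MLEs one needs joint limits, uniform in the direction and precise enough to detect a single triangle.

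In the first part of the paper we find the limit shape of the set of all MLEs, together with sharp asymptotics for its two extreme triangle coordinates. The most negative estimate does not come from a network with few triangles. It comes from an almost complete network, whose complement consists of disjoint edges, disjoint triangles and one path.

In the second part we present the degeneracy results on which these answers rest. They give rates, uniform over the directions of the normal fan, for the convergence to the extended family described by \citet{FRZ}.

The article is organized as follows. Section \ref{sec:mle} gives the settings and the main results, Section \ref{sec:deg} treats degeneracy, and Section \ref{sec:disc} lists some open questions. The proofs are in Appendix A, and three auxiliary lemmas are in Appendix B.

We close with some notation. Throughout, $N=\binom g2$, $L=\log g$, and limits are taken as $g\to\infty$. A graph $G$ has $|G|$ nodes, $e(G)$ edges and $t(G)$ triangles. The open and closed neighborhoods of a node $v$ are $\Gamma(v)$ and $\Gamma[v]$. We write $P_3$ for the path with three nodes, and $I(G)$ for the number of its induced copies in $G$. A \emph{cluster graph} is a disjoint union of complete graphs, called its clusters. A Tur\'an graph is the complement of a cluster graph whose cluster sizes differ by at most one.

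\section{The Set of All Maximum Likelihood Estimates}\label{sec:mle}

\subsection{Settings}

The edge-triangle model assigns to each simple graph $G$ on $g$ labeled nodes the probability
\[
\PP_\theta(G)\propto\exp\{\theta_1e(G)+\theta_2t(G)\},\qquad\theta\in\mathbb{R}^2 .
\]
We set $\lambda=\exp(\theta_1)$, $\zeta=\exp(\theta_2)$ and $\beta=-\theta_2$. The convex support $\Pol$ is the convex hull of the values of $T=(e,t)$. The MLE of $G$ exists if and only if $T(G)$ is interior to $\Pol$, and it then solves $\E_\theta T=T(G)$. Our object is the finite set
\[
\M=\{\theta\colon \E_\theta T=T(G)\text{ for some graph $G$ on $g$ nodes}\}.
\]
We will often use the following standard fact.

\begin{lemma}\label{lem:mono}
Fix $M\in(0,N)$. For each $\theta_2$ there is a unique $\theta_1$ with $\E_\theta e=M$. Along the resulting curve, $\E_\theta t$ is continuous and strictly increasing in $\theta_2$.
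\end{lemma}

Indeed, the derivative along the curve is $\det\mathrm{Cov}_\theta(T)/\mathrm{Var}_\theta(e)>0$.

\subsection{The Normal Fan and the Complement Graph}

Let $H$ be the complement of $G$, and let $n_v=|\Gamma[v]|$ in $H$. Counting triples as in \citet{Goodman} gives
\[
t(G)=\binom g3-(g-2)e(H)+Q(H),\qquad 3Q(H)=\sum_v(n_v-1)(n_v-2)+I(H).
\]
For real $s$, define the energy
\[
W_s(H)=\sum_v(n_v-s)^2+I(H)=3Q(H)-(4s-6)e(H)+|H|(s-1)^2 .
\]
Both $Q$ and $W_s$ are affine functions of $T(G)$, increasing in $t$. When $\beta>0$,
\begin{equation}\label{eq:gibbs}
\PP_\theta(G)\propto\exp\{-\beta W_s(H)/3\},\qquad s=\tfrac34\,(g-\theta_1/\beta).
\end{equation}
Thus the direction of $\theta$ determines a preferred cluster size $s$. Adding an edge $uv$ to $H$ changes $W_s$ by
\begin{equation}\label{eq:flip}
3\,|\Gamma[u]\cup\Gamma[v]|-4s .
\end{equation}

By a theorem of \citet{Bollobas}, every linear function of $T$ that increases in $t$ is minimized by a Tur\'an graph. In the coordinates $(e(H),Q)$, the Tur\'an graphs lie in order on the convex broken line through the points $g\big((k-1)/2,\,(k-1)(k-2)/3\big)$, $k=1,2,\dots$. Hence the Tur\'an graphs with $r<r'$ parts lie on a common lower side of $\Pol$ if $r'=r+1$, or if no number $g/k$ lies strictly between $r$ and $r'$. The outer normals to the sides of $\Pol$ are the rays of its normal fan.

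\subsection{Main Results}

The number of rays in the fan grows without bound. At the largest scale, the estimates follow only two directions.

\begin{theorem}\label{thm:shape}
Let $\mathrm{V}$ be the union of the segments joining the origin to $(0,-3/2)$ and to $(4,-4)$. Then
\[
\left\{\Big(\frac{\theta_1}{g\log g},\frac{\theta_2}{\log g}\Big)\colon\theta\in\M\right\}\longrightarrow \mathrm{V}
\]
in the Hausdorff distance.
\end{theorem}

The extreme values of the triangle parameter can be located much more precisely.

\begin{theorem}\label{thm:ext}
We have
\[
\min_{\theta\in\M}\theta_2=-4\log g+\log\frac{1024}{27}+o(1),\qquad
\max_{\theta\in\M}\theta_2=\frac{6\log g-3\log6+o(1)}{g}.
\]
Up to the error terms, the minimum is attained by the complement of a disjoint union of $3g/8+O(1)$ edges, $g/12+O(1)$ triangles and one $P_3$. The maximum is attained by one triangle together with $g-3$ isolated nodes.
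\end{theorem}

\noindent{\bf Remarks}
\begin{enumerate}
\item The vertical segment of $\mathrm V$ is traced by sparse networks with exactly one triangle. The other segment is traced by networks missing $O(g)$ edges.
\item The constants in the minimum have a simple origin. Three copies of $P_3$ have the same numbers of nodes and edges as three edges and a triangle, and their value of $Q$ is larger by one. For a complement with $a$ edges and $b$ triangles as components, in addition to one $P_3$, this exchange leads to $\exp(-\widehat\theta_2)\sim6a^3b$. The maximum of $6a^3b$ subject to $2a+3b=g$ is $27g^4/1024$. Most of the proof consists in showing that no other network does better.
\end{enumerate}

\section{Application to Degeneracy}\label{sec:deg}

For a face $F$ of $\Pol$, the law $\PP_\theta(\,\cdot\mid T\in F)$ belongs to the extended family, and its total variation distance from $\PP_\theta$ is $\PP_\theta(T\notin F)$. For fixed $g$, this distance tends to zero as $\theta$ diverges along a ray in the normal cone of $F$ \citep{FRZ}. The next theorem identifies the value of $\theta_2$ beyond which such concentration holds in all directions at once.

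\begin{theorem}\label{thm:threshold}
If $g^4\exp(\theta_2)\to\gamma\in[0,\infty)$, then
\[
\sup_{\theta_1\in\mathbb{R}}\PP_\theta(\text{the MLE exists})\longrightarrow1-\exp(-m_\gamma),\qquad m_\gamma=(27\gamma/1024)^{1/3}.
\]
If $\gamma=0$, then moreover $\max_F\PP_\theta(T\in F)\to1$ uniformly in $\theta_1$, where $F$ ranges over the sides of $\Pol$.
\end{theorem}

In most directions degeneracy sets in much earlier.

\begin{theorem}\label{thm:turan}
For all $\delta,K>0$ there are constants $s_0$ and $C$ with the following property. If
\[
s_0\le s\le(3/4-\delta)g\qquad\text{and}\qquad\beta\ge C\,\frac{\log g}{s},
\]
then there is a lower side $F$ of $\Pol$ such that, with probability at least $1-g^{-K}$, the graph $G$ is a Tur\'an graph with $T(G)\in F$. No such $\theta$ belongs to $\M$.
\end{theorem}

The remaining directions in the lower half-plane are covered by the next result.

\begin{theorem}\label{thm:free}
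There is an absolute constant $\delta_0>0$ such that, for every $\epsilon>0$, we have $\E_\theta t\to0$ uniformly over $\beta\ge(3/2+\epsilon)\log g$ and $\theta_1\le\delta_0\beta g$.
\end{theorem}

\noindent{\bf Remarks}
\begin{enumerate}
\item Theorem \ref{thm:turan} gives a joint limit in place of the iterated limits of \citet{YRF}. It identifies the graph exactly and allows the number of parts to grow linearly in $g$.
\item The order $(\log g)/s$ cannot be lowered. A cluster graph with all clusters of size at least three has at least $g$ edges. Deleting any one raises $W_s$ by at most $4s$, and the original graph can be recovered from the result. These cluster graphs therefore have total probability at most $\exp(4\beta s/3)/g$.
\item By Theorem \ref{thm:shape}, the constant $3/2$ in Theorem \ref{thm:free} is sharp.
\end{enumerate}

\section{Discussion}\label{sec:disc}

Our results show how asymmetric the output of maximum likelihood is in this model. Whatever the network, a shared neighbor raises the fitted odds of a tie by a factor of at most $1+O(\log g/g)$, while it can lower them by a factor of order $g^4$. Both extremes come from networks within $O(g)$ edges of the empty or the complete graph, so graph limits do not detect them.

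Three questions remain open. The error terms in Theorem \ref{thm:ext} are not explicit, which they would have to be for use as a stopping rule in computation. The scaling of Theorem \ref{thm:shape} sends the intermediate ridges to the origin, and we have not determined the shape of $\M$ at finer scales. Finally, we do not know which other ERG models have estimates of only logarithmic size.

\section{Appendix A: Proofs}

We treat large $s$ first, then the triangle-free directions, then bounded $s$. The results of Section \ref{sec:mle} come last.

\begin{proof}[{\bf Proof of Theorem \ref{thm:turan}}]
We may assume $\delta\le1/10$ and $K\ge6$. A \emph{move} is either a flip, which adds or deletes an edge of $H$, or a transfer, which takes one node of a cluster graph to another, possibly new, cluster. Call $H$ \emph{stable} if no sequence of $q\ge1$ moves lowers $W_s$ by $csq$ or more. We choose constants in the following order, each depending on its predecessors and on $\delta$: $\eta$ small, $\epsilon$ small, $R$ large, $c$ small, $s_0$ large. Finally $C$ is large in terms of these and $K$.

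Moves are reversible, and at most $2g^2$ are available from any graph. By \eqref{eq:gibbs},
\[
\PP_\theta(H\text{ is not stable})\le\sum_{q\ge1}\big(2g^2\exp(-c\beta s/3)\big)^q\le g^{-K-1}.
\]

\medskip\noindent\emph{Step 1. For every stable $H$ there is a real $a$ with}
\begin{equation}\label{eq:near}
\tfrac45\le s/a\le\tfrac32-\delta,\qquad\sum_v(|n_v-a|-1)_+^2+I(H)\le\epsilon a^3 .
\end{equation}

Suppose first that $s<g/R$. Put $k=\lfloor s\rfloor$, let $\tilde n_v$ be the point of $\{k,k+1\}$ nearest to $n_v$, and set $\Psi=\sum_v(n_v-\tilde n_v)^2+I(H)$. Then
\[
W_s(H)\ge\sum_v(\tilde n_v-s)^2+\Psi .
\]
Only $O(\Psi/s^2)$ nodes have $n_v<s/2$. By Lemma \ref{lem:hash}, $O(\Psi/s)$ flips turn $H$ into a cluster graph $H_1$. In $H_1$, the distances from the cluster size of each node to $\{k,k+1\}$ sum, over nodes, to $O(\Psi)$. Hence clusters of size below $s/2$ contain $O(\Psi/s)$ nodes in all. For the other clusters these distances sum, over clusters, to $O(\Psi/s)$.

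Dissolve the small clusters, and give each other cluster the nearest target size in $\{k,k+1\}$. Drop clusters, or add new ones of size $k$, until the targets total between $g-k$ and $g$. There are now $r\asymp g/s$ clusters. Enlarge the targets as evenly as possible to make the total $g$. A cluster graph $H_2$ with these sizes is reached by $O(\Psi/s+s)$ transfers.

The enlarged clusters contribute $O(\min(k,r)\,s\,(1+k/r)^2)=O(s^2+s^3/R)$ to $W_s(H_2)$. Every other node contributes at most $1$, and contributes exactly $(\tilde n_v-s)^2$ unless it was transferred or was an endpoint of a flip. Thus
\[
W_s(H_2)\le W_s(H)-\Psi+O(\Psi/s+s^2+s^3/R).
\]
Stability gives $\Psi=O(c\Psi+\Psi/s+s^2+s^3/R)$, so $\Psi\le\epsilon s^3$. This proves \eqref{eq:near} with $a=s$.

Now let $s\ge g/R$. If the claim failed for all choices of $c$ and $s_0$, there would be counterexamples with $c\to0$, $g\to\infty$, $s/g\to\tau\in[1/R,3/4-\delta]$, and convergent edge and triangle densities. Any two graphs are at most $N$ flips apart, so $W_s(H)\le\min W_s+o(g^3)$. The limiting densities of $G$ therefore lie on a lower supporting line of the feasible region, and this line has positive slope because $\tau<3/4$.

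\citet{Razborov} proved that, between consecutive Tur\'an densities $1-1/r$ and $1-1/(r+1)$ with $r\ge2$, the minimal triangle density is a strictly concave function of the edge density. So the limit is the $r$-partite Tur\'an point for some $2\le r\le\infty$. At that point $W_s/g^3\to(1/r-\tau)^2$, and $r$ must minimize this quantity. Hence $r$ is finite and $5/6\le r\tau\le3/2-2\delta$. For $a=g/r$, the affine function $W_a/g^3$ has the same limit as on Tur\'an graphs, namely $0$. So \eqref{eq:near} eventually holds, a contradiction.

\medskip\noindent\emph{Step 2. Every stable $H$ is the complement of a Tur\'an graph.}
Here implied constants depend only on $\delta$. By \eqref{eq:near} and Lemma \ref{lem:hash}, $H$ is within $O(\epsilon a^2)$ flips of a cluster graph. At most $O(\epsilon a/\eta^2)\le\eta a$ nodes lie in clusters whose size differs from $a$ by more than $\eta a$. Merge these nodes into one of the other clusters. We obtain a cluster graph, differing from $H$ in $O(\eta a^2)$ pairs, whose clusters $V_i$ have sizes $(1+O(\eta))a$.

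Fix $v$. Relative to leaving $v$ isolated, joining it to a set $A$ changes the energy by
\[
3\bar e(A)+\sum_{u\in A}(3d_u+6-4s),
\]
where $\bar e(A)$ counts nonadjacent pairs in $A$ and $d_u$ is the degree in $H-v$. With $x_i=|A\cap V_i|/|V_i|$ and $X=\sum_ix_i$, this equals
\[
3a^2\Big(\sum_{i<j}x_ix_j-\mu X\Big)+O\big(\eta a^2(1+X)^2\big),\qquad\mu=\frac{4s}{3a}-1\in[1/15,\,1-\delta].
\]
Take $A=\Gamma(v)$. Replacing it by $V_1\setminus\{v\}$ takes $O(a(1+X))$ flips. Since $c\le\eta$, stability gives
\[
\sum_{i<j}x_ix_j-\mu(X-1)\le O\big(\eta(1+X)^2\big).
\]
If $B$ is a sum of independent Bernoulli variables with means $x_i$, the left side is
\[
\E[(B-1)(B/2-\mu)]\ge\min(\mu,1-\mu)\,\E(B-1)^2 .
\]
As $\E(B-1)^2=(X-1)^2+\sum_ix_i(1-x_i)$, some $x_i$ is $1-O(\sqrt\eta)$ and the others sum to $O(\sqrt\eta)$. Thus $\Gamma[v]$ differs from some cluster $V_{i(v)}$ in $O(\sqrt\eta\,a)$ nodes.

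Up to $O(\sqrt\eta\,a)$, the quantity \eqref{eq:flip} is now $-3\mu a$ if $i(u)=i(v)$, and $3(1-\mu)a$ otherwise. By stability, $u$ and $v$ are adjacent exactly in the first case. So $H$ is a cluster graph with cluster sizes $n=(1+O(\sqrt\eta))a$. In particular these sizes satisfy
\begin{equation}\label{eq:convex}
6n-4s\ge c_1s,\qquad c_1=c_1(\delta)>0.
\end{equation}
A cluster of size $n$ has energy $\phi(n)=n(n-s)^2$, whose second difference is $6n-4s$. If two sizes differed by two or more, a transfer would gain at least $c_1s>cs$. This completes Step 2.

\medskip\noindent\emph{Step 3. Concentration on one side.}
Let $w(r)$ be the probability that $G$ is a Tur\'an graph with $r$ parts. For $g/(k+1)\le r\le g/k$, put $p=(k+1)r-g$ and $q=g-kr$. Up to an additive constant, $\log w(r)$ is
\[
h(r)=-p\chi(k)-q\chi(k+1)-\log p!-\log q!,\qquad\chi(k)=\log k!+\beta\phi(k)/3 .
\]
Extend $h$ to real $r$ by the gamma function. It is continuous, and concave between consecutive points $g/k$. At $g/k$, the slope of the first two terms drops by $k$ times the second difference of $\chi$ at $k$, while the last two terms have slopes $O(kL)$. If $k$ satisfies \eqref{eq:convex}, the slope of $h$ therefore drops by at least $c_1k\beta s/6$.

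Let $r$ and $r'$ be the least and greatest numbers of parts for which the Tur\'an complement is stable and $w\ge g^{-K-2}$. Suppose that they do not lie on a common side. Then $r'\ge r+2$, and some $g/k$ lies between them at distance at least $1/k$ from both. By \eqref{eq:convex}, $h$ is concave on $[r,r']$, and
\[
h(r+1)+h(r'-1)-h(r)-h(r')=\int_0^1\{h'(r+u)-h'(r'-1+u)\}\,du\ge c_1\beta s/6 .
\]
So $w(r)w(r')\le g^{-c_1C/6}$, which is false for large $C$. This gives the side $F$, with total failure probability at most $2g^{-K-1}$.

Finally, $F$ is the zero set in $\Pol$ of an integer affine function $f$, increasing in $t$, with $0\le f\le g^5$ on $\Pol$. We have $\E_\theta f\le1/g$, whereas $f\ge1$ at every interior lattice point. Hence $\theta\notin\M$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:free}}]
We may assume $\epsilon<1$. Deleting three edges shows that a given triangle has probability at most $\lambda^3\zeta$. This settles the case $\lambda\le g^{-1/2+\epsilon/4}$, so assume the opposite. We use an induction on the number of nodes, in the manner of \citet{EKR}. Put
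\[
\Lambda=1+\lambda,\quad p=\lambda/\Lambda,\quad\lambda_0=2^{25},\quad\kappa=10^{-4}/(1+\lambda_0),\quad\delta_0=\kappa/100.
\]
Give each graph the weight $\lambda^e\zeta^t$. Let $Z_n$ be the total weight of the graphs on $n$ nodes, and $Z_n^0\ge\Lambda^{\lfloor n^2/4\rfloor}$ that of the triangle-free ones. We claim that, for large $g$ and $\kappa g\le n\le g$,
\begin{equation}\label{eq:rec}
(1-n^{-5})Z_n\le Z_n^0+\Lambda^{(1/2-2\kappa)n}Z_{n-1}.
\end{equation}

Assume this for the moment. \citet{OPT} proved that almost all triangle-free graphs with $n$ nodes and $M$ edges are bipartite whenever $M\ge n^{3/2}\log n$ (their threshold is smaller). Graphs with fewer edges have total weight $o(Z_n^0)$. A new node may be joined to any subset of the larger side of a bipartite graph, so $Z_n^0\ge\frac12\Lambda^{(n-1)/2}Z_{n-1}^0$. The ratios $\rho_n=Z_n/Z_n^0$ therefore satisfy
\[
\rho_n\le1+2n^{-5}+\Lambda^{-\kappa n}\rho_{n-1}.
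\]
Iterating from the trivial bound $\rho_n\le\Lambda^{n^2/2}$ at $n=\lceil\kappa g\rceil$ gives $\rho_g\le1+3g^{-5}$. Hence $\E_\theta t\le3g^{-2}$.

We now prove \eqref{eq:rec}. Neighborhoods refer to $G$, probabilities refer to the model on $n$ nodes, and \emph{negligible} means of probability $O(n^{-8})$.

Suppose first that $\lambda\ge\lambda_0$. Graphs with a node of degree below $0.4n$ have weight at most $n2^n\lambda^{0.4n}Z_{n-1}\le\Lambda^{0.45n}Z_{n-1}$. In any other graph, every triangle has an edge lying in at least $n/15$ triangles. Such an edge exists with probability at most $n^2\lambda\zeta^{n/15}$. This is negligible, since $\theta_1\le\beta n/100$.

From now on $\lambda<\lambda_0$, so that $p\le\log\Lambda\le(1+\lambda_0)p$. Let $j=\lceil\log^2n\rceil$.

\medskip\noindent\emph{(a) Outside a negligible event, every node lies in fewer than $j$ triangles.}
If $u$ lies in $j$ or more triangles, deleting at most $j$ edges at $u$ destroys at least $j$ of them. The probability is thus at most $n\sum_{i=1}^j(n\lambda)^i\zeta^j$.

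\medskip\noindent\emph{(b) Outside a negligible event, every set of at least $(1/2+\kappa)n$ nodes spans at least $\kappa pn^2/6$ edges.}
We use the container theorem \citep{BMS,ST}. For each $\eta>0$, it provides $\exp\{O(n^{3/2}\log n)\}$ graphs, each with at most $\eta n^3$ triangles, such that every triangle-free graph is a subgraph of one of them. Fix a small $\eta'>0$. By the triangle removal lemma and Erd\H{o}s--Simonovits stability, if $\eta$ is small enough, each container with more than $(1/4-\eta)n^2$ edges differs from a balanced complete bipartite graph in at most $\eta'n^2$ pairs.

Assign to $G$ a maximal triangle-free subgraph $G_0$. Each further edge creates a new triangle, so the graphs assigned to $G_0$ have total weight at most $\lambda^{e(G_0)}\exp(\lambda\zeta n^2)$. The last factor, the number of containers and the number of node sets are all $\exp\{o(pn^2)\}$. The containers with at most $(1/4-\eta)n^2$ edges are therefore negligible.

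In any other container, a set of at least $(1/2+\kappa)n$ nodes spans at least $\kappa n^2/3$ edges. By Chernoff's bound, the subgraphs keeping fewer than $\kappa pn^2/6$ of them contribute at most $\Lambda^{(1/4+\eta')n^2}\exp(-\kappa pn^2/24)$ to $\sum\lambda^{e(G_0)}$. For small $\eta'$ this proves (b).

\medskip\noindent\emph{(c) The graphs satisfying (a) and (b) with a node $u$ of degree below $0.45pn$ have weight at most $\Lambda^{(1/2-2\kappa)n}Z_{n-1}$.}
Fix $u$ and $G-u$. By (a), $\Gamma(u)$ consists of an independent set and at most $j$ further nodes. Encode the independent set as in \citet{KW}. Inspect the first node of maximum degree in the remaining graph and discard it. If it belongs to the set, also record it and discard its neighbors. Stop when fewer than $(1/2+\kappa)n$ nodes remain.

By (b), only $O(1/p)$ nodes are recorded, and they determine what remains. So $\Gamma(u)$ lies in one of $n^{O(1/p)+j}=\exp\{o(pn)\}$ sets of size $\lfloor(1/2+2\kappa)n\rfloor$. For each of these, the sum of $\lambda^{|A|}$ over its subsets with $|A|<0.45pn$ is at most
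\[
\Lambda^{(1/2+2\kappa)n}\exp(-pn/400)\le\Lambda^{(1/2-23\kappa)n},
\]
again by Chernoff's bound. This proves (c).

\medskip
Let $U(u)$ be the set of nodes other than $u$ that have no common neighbor with $u$.

\medskip\noindent\emph{(d) The event that (a) holds, $|\Gamma(u)|\ge0.45pn$ and $|U(u)|<0.4n$ is negligible.}
On this event, $A=\Gamma(u)\cap U(u)$ has at least $0.45pn-2j$ elements. Delete the edges from $u$ to a uniformly random $j$-subset $J$ of $A$. This divides the weight by $\lambda^j$. Fixing one common neighbor with $u$ for each node outside $U(u)\cup\{u\}$, we see that the expected growth of $U(u)$ is at most $nj/|A|=o(n)$. Hence at least $\frac12(0.44pn)^j/j!$ choices of $J$ leave $|U(u)|\le0.41n$.

In the resulting graph, $J$ lies in $U(u)\setminus\Gamma(u)$, which has at most $0.41n-0.44pn\le0.41(1-p)n$ elements. Since $\lambda(1-p)=p$, double counting bounds the probability by $2(41/44)^j$.

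\medskip\noindent\emph{(e) The event that (a) holds, $uv$ is an edge and $|U(u)\cap U(v)|\ge n/15$ is negligible.}
On this event $U(u)\cap U(v)$ is disjoint from $\Gamma[u]\cup\Gamma[v]$. Fix a large integer $k$. There are only $o(n^3)$ triangles, so by Ramsey's theorem and averaging, $U(u)\cap U(v)$ contains at least $c_kn^k$ independent $k$-sets $J$, with $c_k>0$. Delete $uv$ and join both $u$ and $v$ to $J$. No triangle is created, so the weight is multiplied by at least $\lambda^{2k-1}$. Afterwards $J$ lies among the at most $j+k$ common neighbors of $u$ and $v$. The probability is thus at most
\[
\lambda(j+k)^k\big/\big(c_k(n\lambda^2)^k\big),
\]
which is negligible for large $k$, because $n\lambda^2\ge\kappa g^{\epsilon/2}$.

\medskip
Among three sets of at least $0.4n$ nodes, two share at least $n/15$ nodes. By (a), (d) and (e), the graphs with a triangle and minimum degree at least $0.45pn$ have probability $O(n^{-6})$. Together with (b) and (c), this proves \eqref{eq:rec}.
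\end{proof}

For bounded $s$ we work with the components of $H$. Suppose that $s=O(1)$ and $L\le\beta=O(L)$. By \eqref{eq:flip}, deleting an edge at a node of degree above $\Delta$ gains at least $3\Delta-4s$. For a large constant $\Delta$, such a node exists with probability at most $g^{-10}$. The functions whose means we need are $O(g^3)$, so we may condition on maximum degree at most $\Delta$.

A \emph{type} is an unlabeled connected graph with this degree bound and at most $g$ nodes. For any $u>0$, put
\begin{equation}\label{eq:means}
z_n=u\exp\{-\beta(n-s)^2/3\},\qquad m(C)=\frac{\zeta^{I(C)/3}}{|\mathrm{Aut}(C)|}\prod_{v\in C}z_{n_v}.
\end{equation}
By \eqref{eq:gibbs}, the numbers $Y_C$ of components of each type are distributed as independent Poisson variables with means $m(C)$, conditioned on $\sum_C|C|Y_C=g$. This is the usual representation of a labeled assembly \citep{AT}. Writing $m_n=m(K_n)=z_n^n/n!$, we have the identity
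\begin{equation}\label{eq:mass}
m(P_3)^3=6\zeta\,m_2^3m_3 .
\end{equation}

We will pass to subsequences along which $x_n=\lim(\log z_n)/L$ and $\beta_0=\lim\beta/L$ exist. The sequence $x_n$ is quadratic in $n$, with second difference $-2\beta_0/3$. For fixed $C$,
\[
m(C)=g^{\xi(C)+o(1)},\qquad\xi(C)=\sum_{v\in C}x_{n_v}-\beta_0I(C)/3 .
\]
With $\ell$ as in Lemma \ref{lem:conn}, and $\ell=0$ for complete graphs, that lemma also gives
\begin{equation}\label{eq:sum}
\sum_{C\in\mathcal C}m(C)\le g^{o(1)q}\max_{C\in\mathcal C}g^{\xi(C)+\ell(C)}
\end{equation}
for every family $\mathcal C$ of types with $q$ nodes, uniformly in $q$. Finally, let
\[
\Phi_j(H)=\sum_v(n_v-j)(n_v-j-1)+I(H)=W_{j+1/2}(H)-|H|/4 .
\]
This is a nonnegative integer, additive over components. It vanishes on $K_j$ and $K_{j+1}$, is $O(|C|)$ on any type $C$, and satisfies $\Phi_2(P_3)=1$.

\begin{lemma}\label{lem:upper}
Let $g^4\zeta\to\gamma\in(0,\infty)$, with $\theta_1$ arbitrary. Every subsequence has a further subsequence along which the following holds. There are affine functions $f=f_g(T)$, strictly increasing in $t$ and taking values in $\{0\}\cup[1,\infty)$ on graphs, and a number $m\in[0,m_\gamma]$, such that $\E_\theta f\to m$ and $f$ converges in law to the Poisson distribution with mean $m$.
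\end{lemma}

\begin{proof}
If $\theta_1\le\delta_0\beta g$, take $f=t$ and apply Theorem \ref{thm:free}. Otherwise $s\le\frac34(1-\delta_0)g$. If then $s\to\infty$, take the function $f$ from the end of the proof of Theorem \ref{thm:turan}. If $s\le3/2$, deleting two adjacent edges of $H$ lowers $W_s$ by at least $3$. Hence $\E_\theta Q\le g^3\zeta\to0$, and we take $f=Q$.

There remains the case $3/2<s=O(1)$. Choose $u$ so that $\sum_{n\le\Delta+1}nm_n=g$. Along a subsequence the limits $x_n$ exist, have second difference $-8/3$, and satisfy $x_n\le1/n$ with equality at some $k$. We have $k\ge2$ because $z_2\ge z_1$. Also $k<s+1$, since otherwise $x_{k-1}\ge x_k+4/3$. By Lemma \ref{lem:conn}, every noncomplete type satisfies
\begin{equation}\label{eq:crude}
\xi(C)+\ell(C)\le|C|\max_{n\ge2}x_n-\tfrac43(|C|-2).
\end{equation}

\medskip\noindent\emph{Case 1: $x_j,x_{j+1}\ge0$ for some $j\in\{k-1,k\}$.}
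Take $f=\Phi_j$. All other $x_n$ are below $-1$, so $jm_j+(j+1)m_{j+1}=g-o(1)$. The right side of \eqref{eq:crude} is at most $-|C|/6$ when $|C|\ge4$. Hence the sum of $|C|m(C)$ over types other than $K_j$, $K_{j+1}$ and $P_3$ is at most a negative power of $g$.

Since $2m_2+3m_3\le g$, identity \eqref{eq:mass} gives $m(P_3)\le m_\gamma+o(1)$. If $m_2$ or $m_3$ is bounded, it gives $m(P_3)=O(g^{-1/3})$, and $\E_\theta f\to0$ by Lemma \ref{lem:pois}. Otherwise we may assume that both diverge, so $j=2$, and that $m(P_3)\to m$. The same lemma shows that $\E_\theta|f-Y_{P_3}|\to0$ and that the factorial moments of $Y_{P_3}$ converge to the powers of $m$.

\medskip\noindent\emph{Case 2: $x_{k-1},x_{k+1}<0$.}
Now $m_k=g/k-o(1)$. Fix the residue of $g$ modulo $k$, and let $D$ be the union of the components other than $K_k$. With $m(D)$ defined by \eqref{eq:means}, the probability of an isomorphism class $D$ is proportional to
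\[
m(D)\,\PP\big(\mathrm{Poisson}(m_k)=(g-|D|)/k\big).
\]
The second factor is $O(g^{-1/2})$, and is of exactly this order for fixed $D$ with $|D|\equiv g\pmod k$.

We check below that $\xi(C)+\ell(C)\le-c|C|$ for all $C\ne K_k$, with some $c>0$. By \eqref{eq:sum},
\[
\sum_Dm(D)g^{c|D|/2}=\exp\Big\{\sum_{C\ne K_k}m(C)g^{c|C|/2}\Big\}\longrightarrow1 .
\]
So $|D|$ is bounded by a constant, except with probability $g^{-10}$. Among the finitely many remaining classes, those that do not maximize $\xi$ in the given residue class have vanishing probability. It suffices to find a suitable $f$, depending only on $D$, that vanishes on the maximizers.

Suppose that $k\ge3$. Write $x_{k+y}=1/k+\tau y-4y^2/3$, so that $|\tau|<h:=4/3-1/k$. Let $X=\sum_v(n_v-k)$. By part 3 of Lemma \ref{lem:conn},
\[
\xi(D)=|D|/k+\tau X-\tfrac43W_k(D)\le\tau X-hW_k(D)=:\bar\xi .
\]
Since $h\ge1$, $\ell\le I/2$ and $|X|\le\sum_v(n_v-k)^2$, this gives $\xi(C)+\ell(C)\le-cW_k(C)\le-c|C|$.

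Copies of $K_k$ contribute nothing to $\bar\xi$. Thus $\bar\xi$ is an affine function of $T$, decreasing in $t$, and is maximized by a Tur\'an graph. If that graph has $r\le g/k$ parts, then $\bar\xi\le-(h-\tau)X$. This bound increases with $r$ and is attained at $r=\lfloor g/k\rfloor$. Symmetrically, among $r\ge g/k$ the best choice is $\lceil g/k\rceil$. For these two graphs, $D$ consists of a fixed number of copies of $K_{k+1}$ or $K_{k-1}$, and $\xi=\bar\xi$. Hence every maximizer of $\xi$ maximizes $\bar\xi$.

The integers $X$ and $W_k$ satisfy $|X|\le W_k$, so above any level $\bar\xi$ takes values in a finite set independent of $g$. We may therefore take for $f$ a large constant multiple of $\max\bar\xi-\bar\xi$.

Suppose that $k=2$. Then $x_1+x_3=-5/3$, $x_n<-3$ for $n\ge4$, and $\xi(P_3)=x_3-1/3<0$. With \eqref{eq:crude}, this gives the required bound on $\xi+\ell$. For even $g$ the only maximizer is the empty $D$, and we take $f=Q$.

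For odd $g$, a maximizer is a single component of odd order. Those of order at least five have $\xi\le-3/2$, whereas
\[
\max\{\xi(K_1),\xi(K_3)\}=\max(x_1,3x_3)\ge-5/4 .
\]
So the maximizers are among $K_1$, $P_3$ and $K_3$. The function $f=Q-e(H)+(g-1)/2$ vanishes in all three cases. It is nonnegative on $\Pol$, because the first and last cases are consecutive Tur\'an graphs.
\end{proof}

\begin{lemma}\label{lem:lower}
Fix $\eta>0$.
\begin{enumerate}
\item Suppose that $2m_2+3m_3=g$, $m_2\ge g^\eta$, $m_3\ge\eta g$ and $6\zeta m_2^3m_3\to m^3\in(0,\infty)$, and determine $u$ and $s$ by \eqref{eq:means}. Then $\E_\theta\Phi_2\to m$, and $\Phi_2$ converges in law to the Poisson distribution with mean $m$. Also $(g-e(H))/m_2\to1$ in mean.
\item If $H$ is a disjoint union of $a\ge g^\eta$ edges, $b\ge\eta g$ triangles and one $P_3$, then for large $g$ the MLE exists, and $\exp(-\widehat\theta_2)\sim6a^3b$.
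\end{enumerate}
\end{lemma}

\begin{proof}
Along a subsequence, $m_2=g^{x+o(1)}$ with $\eta\le x\le1$. Then $\beta_0=1+3x$, $s$ is bounded, and
\[
x_{3+y}=\tfrac13-\tfrac32xy-(\tfrac13+x)y^2 .
\]
This is negative unless $y\in\{-1,0\}$. For a noncomplete type with $q$ nodes, put $y_v=n_v-3\ge-1$. Then
\[
\xi(C)=\frac{q-W_3(C)}3-x\Big\{\sum_v\big(y_v^2+\tfrac32y_v\big)+I(C)\Big\}.
\]
Each of the at most $q-1$ leaves contributes $-1/2$ to the sum, and the other terms are nonnegative. Since $I\ge q-2$, the expression in braces is at least $(q-3)/2$. By Lemma \ref{lem:conn}, $W_3-q\ge0$ and
\[
W_3-q\ge\sum_vy_v+I-q\ge2(e(C)-q)+2\ell-2\ge4\ell-4 .
\]
Thus $\xi\le-x(q-3)/2$ and $\xi+\ell\le1-x(q-3)/2$. Use the first bound for the finitely many small types, and the second, with \eqref{eq:sum}, for the rest. The sum of $|C|m(C)$ over types other than $K_2,K_3,P_3$ then tends to zero. Part 1 follows from Lemma \ref{lem:pois} and the identity $g-e(H)=\sum_C(|C|-e(C))Y_C$.

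For part 2, fix $m>0$ and let $\zeta=m^3/(6a^3b)$. Vary $m_2$ over $[(1-\eta)a,(1+\eta)a]$, with $3m_3=g-2m_2$. By part 1 and continuity, some $m_2\sim a$ makes $g-\E_\theta e(H)$ equal to its observed value $a+1$. At this parameter $\E_\theta\Phi_2\to m$, while the observed value of $\Phi_2$ is $1$. Take $m$ on either side of $1$ and apply Lemma \ref{lem:mono}.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:threshold}}]
Let $\gamma>0$. The functions $f$ of Lemma \ref{lem:upper} are positive on the interior of $\Pol$, which gives the upper bound. For the lower bound, apply part 1 of Lemma \ref{lem:lower} with $m_2=3g/8$ and $m_3=g/12$. The side $\Phi_2=0$ extends from $e(H)=g/2+O(1)$ to $e(H)=g-O(1)$. Since $e(H)/g\to5/8$ and $\Phi_2$ is tight, with probability tending to one $T$ is interior exactly when $\Phi_2\ge1$.

Let $\gamma=0$, and fix $\gamma'>0$. Move along the curve of Lemma \ref{lem:mono} to the point $\theta'$ with $g^4\exp(\theta_2')=\gamma'$, and apply Lemma \ref{lem:upper} there. Along the resulting subsequence,
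\[
\PP_\theta(f>0)\le\E_\theta f\le\E_{\theta'}f\le m_{\gamma'}+o(1).
\]
The zero set of $f$ in $\Pol$ lies in one side, and $\gamma'$ is arbitrary.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:ext}}]
\emph{The minimum.} Fix $0<\gamma<1024/27$, and suppose that infinitely often some $G$ has $g^4\exp(\widehat\theta_2)\le\gamma$. Move along the curve $\E_\theta e=e(G)$ until $g^4\zeta=\gamma$. With $f$ from Lemma \ref{lem:upper},
\[
1\le f(T(G))\le\E_\theta f\le m_\gamma+o(1),
\]
which is impossible since $m_\gamma<1$. Part 2 of Lemma \ref{lem:lower} gives the matching example.

\medskip\noindent\emph{The maximum.} Fix a real $x$, and put
\[
\theta_2=\frac3g\Big(\log\frac{g^2}6+x\Big),\qquad D=(g-2)e-3t,\qquad h=\theta_1+(g-2)\theta_2/3 .
\]
The weight of $G$ is $\exp(he-\theta_2D/3)$. Comparison with the empty and complete graphs gives
\begin{equation}\label{eq:top}
\PP_\theta(G)\le\exp(-\theta_2D/3)\min\{\exp(he),\exp(h(e-N))\}\le\exp(-\theta_2D/3).
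\end{equation}

Triples with one or two edges contribute $1$ or $2$ to $D$, and the others contribute nothing. Hence, with $d_v$ the degrees in $G$ and $i=N-e$,
\[
D\ge\tfrac12\sum_vd_v(g-1-d_v),\qquad 2i(g-1-i)\le D\le2ig .
\]
By Lov\'asz's form of the Kruskal--Katona theorem, $e=\binom y2$ with real $y\ge2$ implies $t\le\binom y3$. So $t\le e^{3/2}$ and $D\ge e(g-y)\ge e(N-e)/g$. A graph with interior statistic has $t\ge1$ and $Q\ge1$, hence $3\le e\le N-2$. The preceding bounds then give
\begin{equation}\label{eq:Dmin}
D\ge(3-o(1))g .
\end{equation}

Each edge affects exactly two degrees, so the generalized H\"older inequality of \citet{Finner} yields
\[
\sum_G\exp(-\theta_2D/4)\le\Big(\sum_d\binom{g-1}d\exp\{-\theta_2d(g-1-d)/4\}\Big)^{g/2}\le3^{g/2}.
\]
Here the inner sum is $2+o(1)$, because $g\theta_2/4\sim\frac32L$. By \eqref{eq:top}, $\PP_\theta(D>4g^2/L)\le\exp(-g)$. Every other graph is \emph{sparse} or \emph{dense}, meaning that $e$ or $N-e$, respectively, is at most $20g/L$.

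A dense graph missing $i$ edges has probability at most $g^{-(4-o(1))i}$. Dense graphs therefore contribute $o(1)$ to $\E_\theta D$. On sparse graphs, $\theta_2t=o(e)$ uniformly. So, when $\lambda N=O(1)$, dominated convergence shows that their total weight is $O(1)$ and that
\[
\E_\theta(e\mid\text{sparse})=\lambda N+o(1),\qquad\E_\theta(t\mid\text{sparse})=o(1).
\]
Note that $\lambda N\sim3\exp(h-x)$. If $h\le1/g$, sparse graphs thus contribute at most $(3\exp(-x)+o(1))g$ to $\E_\theta D$. If $h>1/g$, they have probability $O(\exp(-g/3))$, by \eqref{eq:top} and the bound on their total weight at $h=0$. Therefore
\[
\sup_{\theta_1}\E_\theta D\le(3\exp(-x)+o(1))g .
\]
For $x>0$, this bound, \eqref{eq:Dmin} and Lemma \ref{lem:mono} show that every MLE has $\widehat\theta_2<\theta_2$.

For $x<0$ and $h$ in a small neighborhood of $x$, dense graphs have exponentially small probability by \eqref{eq:top}. So $\E_\theta e=3$ for some $h=x+o(1)$, and there $\E_\theta t=o(1)$. By Lemma \ref{lem:mono}, the MLE at the interior point $T=(3,1)$ has $\widehat\theta_2>\theta_2$.
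\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:shape}}]
Let $\theta\in\M$ and fix $0<\epsilon<\delta_0$. The conditional log-odds of an edge lie between $\theta_1$ and $\theta_1+(g-2)\theta_2$. Since $1\le\E_\theta e\le N-1$, the interval between these two numbers meets $[-2L,2L]$. If $\theta_2\ge-\epsilon L$, this fact and Theorem \ref{thm:ext} place the rescaled point within $O(\epsilon)$ of the origin.

Let $\beta>\epsilon L$. If $\theta_1\le\epsilon\beta g$, then $\beta\le(3/2+\epsilon)L$ by Theorem \ref{thm:free}, since $\E_\theta t\ge1$. The rescaled point is then within $O(\epsilon)$ of the vertical segment. If $\theta_1>\epsilon\beta g$, Theorem \ref{thm:turan} bounds $s$ above by a constant depending on $\epsilon$. As $\theta_1\le\beta g+2L$, we get $\theta_1\sim\beta g$. Also $\beta\le4L$ by Theorem \ref{thm:ext}, so the rescaled point is within $o(1)$ of the other segment.

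It remains to approach a dense subset of $\mathrm V$.

For $0<c<3/2$, take a graph with $M=\lceil g^{1+c/3}\rceil$ edges and exactly one triangle. When $\beta\ge0$, any $i$ given edges are all present with probability at most $\lambda^i$. If $\lambda=o(g^{-1/2})$, then with probability $1-o(1)$ three given nodes are pairwise nonadjacent and no two have a common neighbor. Adding one or three edges among them shows that
\[
\E_\theta e\sim N\lambda,\qquad\E_\theta t\sim\binom g3\lambda^3\zeta,
\]
uniformly in $\beta\ge0$. By Lemma \ref{lem:mono}, the MLE has $\lambda\sim M/N$ and $\beta\sim cL$. This gives the point $(0,-c)$.

For $0<c<1$, let $H$ consist of a matching, one $P_3$ and isolated nodes, with $M=\lceil g^{(1+c)/2}\rceil$ edges in all. The weight of a complement is proportional to $\bar\lambda^{e(H)}\zeta^{Q(H)}$, where $\log\bar\lambda=(g-2)\beta-\theta_1$, and $Q$ never decreases when an edge is added. If $\beta\ge0$ and $\bar\lambda=o(1/g)$, three given nodes are isolated with probability $1-o(1)$. The same argument gives $\E_\theta e(H)\sim N\bar\lambda$ and $\E_\theta Q\sim g^3\bar\lambda^2\zeta/2$. The MLE has $\bar\lambda\sim M/N$ and $\beta\sim cL$, which gives $(c,-c)$.

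For $1<c<4$, part 2 of Lemma \ref{lem:lower} with $a\sim g^{(c-1)/3}$ gives an MLE with $\beta\sim cL$. The mean of $\theta_1e-\beta t$ equals the log-partition function minus the entropy, and so is at least $-N\log2$. Here $e\sim g^2/2$ and $t\sim g^3/6$, so $\theta_1\ge(1/3-o(1))\beta g$. By the first part of the proof $\theta_1\sim\beta g$, and we again obtain $(c,-c)$.
\end{proof}

\section{Appendix B: Auxiliary Lemmas}

The first lemma uses the random labeling of \citet{Broder}. Charging errors to induced paths is familiar from correlation clustering \citep{ACN}.

\begin{lemma}\label{lem:hash}
Let $a>0$, and suppose that $H$ has $B$ nodes with $n_v<a/2$. Then $H$ differs from some cluster graph in at most $6I(H)/a+aB/2$ pairs.
\end{lemma}

\begin{proof}
Make these $B$ nodes singletons, at a cost of at most $aB/2$. Order all nodes at random. Label each remaining node $v$ by the first element of its original $\Gamma[v]$, and cluster by label. An adjacent pair is separated with probability $|\Gamma[u]\triangle\Gamma[v]|/|\Gamma[u]\cup\Gamma[v]|$. A nonadjacent pair is merged with probability $|\Gamma[u]\cap\Gamma[v]|/|\Gamma[u]\cup\Gamma[v]|$. Each numerator counts the induced copies of $P_3$ containing the pair. The numerators thus sum to at most $3I(H)$, and the denominators are at least $a/2$.
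\end{proof}

\begin{lemma}\label{lem:conn}
One can assign an integer $\ell(C)\ge0$ to each unlabeled connected noncomplete graph $C$ so that parts 1 and 2 hold.
\begin{enumerate}
\item $I(C)\ge|C|-2+2\ell(C)$ and $\ell(C)\le e(C)-|C|+1$.
\item At most $A_\Delta^q\,q^\ell$ such graphs have $q$ nodes, maximum degree at most $\Delta$ and $\ell(C)=\ell$, where $A_\Delta$ depends only on $\Delta$.
\item If $k\ge3$, every connected graph $C\ne K_k$ satisfies $W_k(C)\ge|C|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Add a node $v$ to a set $S$ that induces a connected noncomplete graph. Suppose that its neighborhood $A$ in $S$ is nonempty and has $i+1$ components. We claim that at least $1+2i$ induced copies of $P_3$ are created. If $i=0$, there is either an edge from $A$ to $S\setminus A$ or a nonadjacent pair in $A$. If $i\ge1$, each component of $A$ sends an edge to $S\setminus A$, and $A$ has at least $i$ nonadjacent pairs. This proves the claim.

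List the nodes of $C$ in breadth-first order, starting from an induced $P_3$, and let $\ell(C)$ be the sum of the resulting numbers $i$. Part 1 follows.

For part 2, the search tree and the numbers $i$ can be specified in at most $(\Delta+1)^{2q}$ ways. At each step, name one node in each component of $A$ that does not contain the parent. This gives at most $q^\ell$ choices in all. Each component is then a connected set of at most $\Delta$ nodes containing a known node of the graph already built. There are boundedly many such sets.

Part 3 is clear for complete graphs. Otherwise let $Y=\sum_v(n_v-k)^2$. Part 1 settles the case $Y\ge2$, so assume $Y\le1$. Let $\partial(v)$ be the number of edges leaving $\Gamma[v]$, so that $2I(C)=\sum_v\partial(v)$. If $n_v=k$, then $\partial(v)>0$. Otherwise $|C|=k$ and all nodes but at most one would be adjacent to every other node, making $C$ complete.

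If $Y=0$, the degree sum over $\Gamma[v]$ shows that $\partial(v)\equiv k(k-1)\equiv0\pmod2$. Hence $I(C)\ge|C|$. If $Y=1$ and $C$ has no bridge, then $\partial(v)\ge2$ for all nodes but at most one, and $I(C)\ge|C|-1$.

Finally, suppose that $Y=1$ and $C$ has a bridge. Let $S$ be the side of the bridge not containing the exceptional node, and let $x$ be the endpoint outside $S$. Two copies of $S$ joined by the bridge form a noncomplete $(k-1)$-regular graph. The case $Y=0$, applied to this graph, gives $I(C[S\cup\{x\}])\ge|S|$. Adding the remaining nodes one at a time, as in the first paragraph, gives $I(C)\ge|C|-1$.
\end{proof}

\begin{lemma}\label{lem:pois}
Let the $Y_C$ be independent Poisson variables with means $m(C)$, and let $S=\sum_C|C|Y_C$. Fix $j$. Suppose that $jm_j+(j+1)m_{j+1}=g+O(1)$, that $m_j,m_{j+1}\ge g^{-o(1)}$, and that the sum of $|C|m(C)$ over the other types is $O(1)$. Then
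\[
\E(Y_C\mid S=g)\le g^{o(1)}m(C)
\]
uniformly in $C$. If $m_j,m_{j+1}\to\infty$, the factor $g^{o(1)}$ can be replaced by $O(1)$. In that case, for fixed $C$ and $i$, the $i$th conditional factorial moment of $Y_C$ is $(1+o(1))m(C)^i$.
\end{lemma}

\begin{proof}
The $i$th conditional factorial moment equals $m(C)^i\,\PP(S=g-i|C|)/\PP(S=g)$. Let $S_0=jY_{K_j}+(j+1)Y_{K_{j+1}}$. One of these two variables has mean of order $g$. By Stirling's formula its point probabilities are $O(g^{-1/2})$, and are of this order within $O(\sqrt g)$ of the mean. The other variable lies within $\sqrt g$ of its mean, and in any prescribed residue class modulo $j(j+1)$, with probability at least $g^{-o(1)}$. If its mean diverges, this probability is bounded below. Hence $\sup_y\PP(S_0=y)=O(g^{-1/2})$, while $\PP(S_0=g)$ is at least $g^{-1/2-o(1)}$, or of order $g^{-1/2}$ if both means diverge.

In the latter case, $\PP(S_0=g-y)\sim\PP(S_0=g)$ for fixed $y$. Indeed, lowering $S_0$ by one amounts to shifting the two variables by $+1$ and $-1$. This changes the point probabilities of the variable with larger mean by $o(g^{-1/2})$, and the law of the other by $o(1)$ in total variation. Finally, $S-S_0$ is independent of $S_0$, is tight, and vanishes with probability bounded below. All these estimates therefore pass from $S_0$ to $S$.
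\end{proof}

\end{document}
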